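# Camera Pose from Points and Lines: Almost-Linear Time with Oriented Segments, and a Quadratic Barrier under SETH without Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent estimators recover a camera pose from $N$ point and line correspondences in linear time, but their guarantees are asymptotic and presuppose regular geometry. We study the cost of matching maximum likelihood (ML) on every landmark configuration. The cost depends on cheirality, the fact that a visible segment lies in front of the camera, which the usual line model ignores.

Assume isotropic Gaussian noise of level $\sigma$, a bounded field of view, segments of length at least $\sigma$, and coordinates and camera-to-landmark distances within a polylogarithmic bit range. With no non-degeneracy assumption, we construct an estimator whose total squared reprojection error against the noise-free image is $O(\sigma^2\log N)$ with high probability. For every $\delta>0$, its expected time is $O(N^{2+\delta})$. The time falls to $O(N^{1+\delta})$ if the segments lie in front of the camera and are longer than both a fixed constant and a constant multiple of $\sigma\sqrt{\log N}$.

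In the line model without cheirality, the exponent $2$ is optimal under the Strong Exponential Time Hypothesis (SETH), even for consistency alone. On a class of maps with $m$ lines, ML locates a camera anywhere in a square to accuracy $m^{-1+\delta}$. Yet no estimator with running time $O(m^{2-\delta})$ attains accuracy $1/2$ throughout the class.

## I. Introduction

### A. Background

The perspective-$n$-point-and-line (PnPL) problem asks for the pose of a calibrated camera from the images of $n$ known points and $m$ known lines. An ideal solver would accept any arrangement of the $N=n+m$ landmarks, match the accuracy of ML, and run in time close to $N$.

Zeng et al. [1] come close to this ideal with FUSE-PnPL. They place Gaussian noise on the endpoints of each image segment, remove the bias of an algebraic estimate, and take one Gauss–Newton step. The cost is linear, and the result is asymptotically equivalent to ML under regularity conditions.

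Such a statement does not say how many features a given scene needs. A narrow view, a nearly planar map, or a few very close landmarks can delay the asymptotic regime. The experiments in [1] also show that solvers differ sharply on poorly conditioned scenes. This leaves a basic question: can the accuracy of ML be had in almost-linear time on *all* configurations?

The answer turns on a detail of the line model. In [1], as is customary, the noise-free endpoints are required only to lie on the projection of the infinite 3D line. We call this the *incidence model*. A physical segment also comes from the part of the line in front of the camera. This extra fact does not enter the residuals or the Fisher information. We show that it nevertheless changes the complexity of estimation.

### B. Related work

**Statistically designed solvers:** CPnP [2] obtains consistency for points by bias elimination, and FUSE-PnPL [1] extends the approach to lines and mixed features. Neither gives a finite-sample guarantee that is uniform over configurations.

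**Global solvers:** Polynomial and semidefinite methods [3], [4] minimize algebraic substitutes for the likelihood. Branch-and-bound [5] treats the reprojection error of points, without an almost-linear bound. The closest recent result is PnP* [6], a semidefinite relaxation of the ML problem for points. It is proved exact in a neighborhood of the noise-free data of a non-critical configuration. Our solver handles lines as well, and its optimization guarantee needs neither non-criticality nor nearly noise-free data. Unlike PnP*, it is not designed for practical use.

**Cheirality and algorithmic tools:** Cheirality inequalities were systematized by Hartley [7]. Their convexity at a fixed rotation underlies rotation search for the maximum residual [8]. We combine this convexity with local expansions in the spirit of the fast multipole method [9] and with random-sampling recursion [10]. Our counting argument inside a polytope is an elementary relative of the volume bounds for Hilbert geometries [11].

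**Lower bounds:** Covering a square by strips is a classical 3SUM-hard problem [12]. The 3SUM hypothesis has been refuted [13], and Fischer [14] recovers many geometric lower bounds from a hypothesis on arithmetic progressions. We need a covering problem that survives the deletion of one strip direction, and we derive it directly from SETH. The derivation uses carry-free digit encodings of the kind found in [15]. Simulating statistical data inside a reduction follows Berthet and Rigollet [16]. We know of no earlier statistical–computational gap for pose estimation with correct correspondences and Gaussian noise.

### C. Main results

The contributions are as follows. Running times are quoted for a bounded field of view and polylogarithmic bit length.

(i) If the segments have length at least $\sigma$, then with high probability every pose that fits the data as well as the true pose has noise-free cost $O(\sigma^2\log N)$. This holds for every configuration. In the incidence model, poses of noise-free cost below $\sigma^2$ cannot be reliably distinguished from the truth (Theorem 1).

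(ii) We give a global solver with expected time $O(N^{1+\delta}(m_0+1))$, where $m_0$ counts the lines whose cheirality is not used. Up to the working precision, its output costs no more than any pose that keeps the landmarks in view and the remaining segments in front with a fixed margin (Theorem 2).

(iii) These results yield an estimator with the accuracy in (i). It takes almost-linear time when the segments are in front of the camera and not too short, and almost-quadratic time in the incidence model (Theorem 3).

(iv) Under SETH, no truly subquadratic estimator in the incidence model is uniformly consistent on a class of maps where ML is (Theorem 4). This holds at a fixed noise level, even when the rotation and the camera height are known.

## II. Preliminaries

### A. Notations

For ${\bf x}\in\mathbb R^2$, let ${\bf x}^h=({\bf x},1)$. The standard basis vectors are ${\bf e}_i$. Unmarked norms are Euclidean for vectors and spectral for matrices. The angle between the lines spanned by two vectors is $\angle(\cdot,\cdot)$. The letter $C$ denotes absolute constants.

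The *height* of a rational number is the larger of the absolute values of its numerator and denominator. Algorithms run on a randomized word RAM.

### B. Some tools from algebra and probability

**Fact 1** ([17, Chapters 7 and 13]). Fix the number of variables. Any $s$ real polynomials of degree at most $d$ realize at most $(2sd)^{O(1)}$ sign patterns. If the coefficients are rational with $b$ bits, an algebraic point for each pattern can be computed, and approximated to $b$ bits, in time $(2sdb)^{O(1)}$.

**Fact 2** ([18, Example 2.12]). If $\boldsymbol\xi$ is standard Gaussian and ${\bf M}$ is symmetric with zero trace, then for $u>0$,
$$\mathbb P\big(|\boldsymbol\xi^\top{\bf M}\boldsymbol\xi|>2\|{\bf M}\|_{\rm F}\sqrt u+2\|{\bf M}\|u\big)\le2e^{-u}.$$

**Fact 3** ([19]). Give $v$ elements independent uniform weights in $\{1,\dots,2v\}$. Any nonempty family of subsets has a unique member of minimum weight with probability at least $1/2$.

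### C. The hardness hypothesis

We use the randomized form of SETH [20]. It states that for every $\varepsilon>0$ there is $\kappa$ such that no bounded-error algorithm decides satisfiability of $\kappa$-CNF formulas on $v$ variables in time $O(2^{(1-\varepsilon)v})$. Only the lower bounds depend on it.

## III. Problem formulation

### A. Point and line projection models

A pose $\theta=({\bf R},{\bf c})\in{\rm SO}(3)\times\mathbb R^3$ maps a world point ${\bf X}$ to ${\bf R}({\bf X}-{\bf c})$. Landmark $k$ is either a point ${\bf P}_k$ or a line through ${\bf P}_k$ with direction ${\bf d}_k\ne0$.

Let $\boldsymbol\Pi_k$ be the identity for a point and the orthogonal projection onto ${\bf d}_k^\perp$ for a line. Then
$${\bf b}_k({\bf c})=\boldsymbol\Pi_k({\bf P}_k-{\bf c}),\qquad \rho_k({\bf c})=\|{\bf b}_k({\bf c})\|$$
are the shortest vector and the distance from the camera center to the landmark.

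Put ${\bf a}_k={\bf b}_k$ for a point and ${\bf a}_k={\bf b}_k\times{\bf d}_k$ for a line, and let ${\bf y}_k={\bf R}\,{\bf a}_k({\bf c})$. Then ${\bf y}_k$ gives the homogeneous coordinates of the projected point or line.

Let $\theta^o$ be the true pose. For a point, ${\bf x}_k^o$ is its projection. For a line, ${\bf p}_k^o$ and ${\bf q}_k^o$ are unknown points on its projection. We observe ${\bf x}_k,{\bf p}_k,{\bf q}_k$, obtained by adding independent $\mathcal N(0,\sigma^2{\bf I}_2)$ noise. This is the incidence model.

**Assumption 1.** We have $0<\sigma\le1$, the point landmarks have positive depth, and $\|{\bf p}_k^o-{\bf q}_k^o\|\ge\sigma$ for every line. The homogeneous coordinates of all noise-free image points and endpoints have norm at most $A$.

### B. ML problem

Maximizing the likelihood over the unknown endpoints leaves the cost $F=\sum_kf_k$, where
$$
f_k=\frac{\big\|[{\bf y}_k]_3\,{\bf x}_k-[{\bf y}_k]_{1:2}\big\|^2}{[{\bf y}_k]_3^2}
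\quad\text{or}\quad
f_k=\frac{\langle{\bf p}_k^h,{\bf y}_k\rangle^2+\langle{\bf q}_k^h,{\bf y}_k\rangle^2}{\|[{\bf y}_k]_{1:2}\|^2}
\tag{1}
$$
for a point or a line, respectively. These are the residuals of [1], with the line weights evaluated at the candidate pose.

Let $\Delta(\theta)$ be the same cost computed from the noise-free measurements. Both costs are $+\infty$ where a denominator vanishes.

**Theorem 1.** Let Assumption 1 hold and let $\alpha\in(0,1)$.

(a) With probability at least $1-\alpha$, every pose with $\sqrt{F(\theta)}\le\sqrt{F(\theta^o)}+\sigma/N$ satisfies
$$\Delta(\theta)\le C\sigma^2\log(2N/\alpha).\tag{2}$$

(b) For every pose $\theta$ with $\Delta(\theta)<\infty$, the incidence model contains a data distribution with pose $\theta$ whose total variation distance from the true distribution is at most $\sqrt{\Delta(\theta)}/(2\sigma)$.

The proof is given in Appendix A. Note that $\Delta$ is a sum over all features, so (2) bounds the root mean square error per feature by $C\sigma\sqrt{\log(2N/\alpha)/N}$. By (b), it matches the resolution of the incidence model up to the logarithm.

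### C. Cheirality and admissible poses

We designate some lines as *oriented* and let $m_0$ be the number of the others. For an oriented line, let ${\bf r}_k$ be the unit vector along ${\bf p}_k^h+{\bf q}_k^h$, the viewing ray of the observed midpoint. The *cone conditions with parameter $B$* are
$$
\begin{aligned}
\|{\bf y}_k\|&\le B\,[{\bf y}_k]_3&&\text{for each point},\\
\|{\bf y}_k\|&\le B\,\|[{\bf y}_k]_{1:2}\|&&\text{for each line},\\
\|{\bf b}_k\|&\le B\,\langle{\bf r}_k,{\bf R}{\bf b}_k\rangle&&\text{for each oriented line}.
\end{aligned}\tag{3}
$$
The first two conditions keep the projections in a bounded field of view. The third requires the viewing ray to head toward the 3D line, with margin $1/B$.

A pose is *$(B,L)$-admissible* if it satisfies (3), $\|{\bf c}\|_\infty\le2^L$, and $\rho_k({\bf c})\ge2^{-L}$ for all $k$. Admissibility for a subset of the landmarks is defined in the same way.

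## IV. Algorithm framework

The cost (1) is hard to minimize because its $N$ denominators differ. On a small enough region, each reciprocal denominator is close to a short polynomial, and the whole sum collapses to one such polynomial. The solver has four components.

*(1) Rotation net.* Let $\eta=1/(20B)$. Integer quaternions with entries of size $O(B)$ give $B^{O(1)}$ rational rotations ${\bf R}_0$ such that every rotation is within Frobenius distance $\eta$ of one of them. The remaining steps are run for each ${\bf R}_0$.

*(2) Cell generation.* We sample landmarks and cover the possible camera centers by cells on which the sampled vectors ${\bf b}_k$ are nearly constant.

*(3) Local expansion.* In each cell, every landmark with nearly constant ${\bf b}_k$ is replaced by a polynomial. We recurse on the other landmarks.

*(4) Polynomial minimization.* When no landmark remains, we minimize a single polynomial of degree $O(L)$ in twelve variables.

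## V. Global solver design

Throughout this section, $B\ge2$ is an integer, $2^L\ge\max(N,B)$, and all input coordinates are rationals of height at most $2^L$.

For a set $S$ of landmarks, say that ${\bf c}'$ is *$\zeta$-close to ${\bf c}$ on $S$* if
$$\|{\bf b}_k({\bf c}')-{\bf b}_k({\bf c})\|\le\zeta\,\rho_k({\bf c})\qquad\text{for all }k\in S.$$
The next lemma is where cheirality saves a factor in the running time.

**Lemma 1.** Let $S$ be nonempty and contain $s_0$ unoriented lines. Consider the poses that are admissible for $S$ and satisfy $\|{\bf R}-{\bf R}_0\|_{\rm F}\le\eta$. Their centers can be partitioned into
$$|S|\,(s_0+1)\,(BL)^{O(1)}$$
classes such that any two centers in a class are $(\eta/20)$-close to each other on $S$.

The proof is given in Appendix B.

Let ${\bf c}_0$ be a rational point with $O(L)$ bits and $\rho_k({\bf c}_0)>0$. Say that $(k,{\bf c}_0)$ *passes* if the pose $({\bf R}_0,{\bf c}_0)$ satisfies the cone conditions of landmark $k$ with parameter $2B$.

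**Lemma 2.** Let $\mathcal V$ be the set of poses with $\|{\bf R}-{\bf R}_0\|_{\rm F}\le\eta$ and $\|{\bf c}\|_\infty\le2^L$ whose center is $\eta$-close to ${\bf c}_0$ on $\{k\}$.

(a) If some pose in $\mathcal V$ satisfies the cone conditions of $k$ with parameter $B$, then $(k,{\bf c}_0)$ passes.

(b) If $(k,{\bf c}_0)$ passes, every pose in $\mathcal V$ satisfies those conditions with parameter $3B$. Moreover, in time $(2L)^{O(1)}$ one can compute a polynomial $g_{k,{\bf c}_0}({\bf R},{\bf c})$ of degree $O(L)$, with coefficients in $2^{-CL^2}\mathbb Z$, such that
$$|f_k-g_{k,{\bf c}_0}|\le2^{-L}/(4N)\quad\text{on }\mathcal V.$$

The proof is given in Appendix C.

We now define the cells. Regard the rows of the matrices $\boldsymbol\Pi_k/\|{\bf b}_k({\bf c}_0)\|_\infty$, $k\in S$, as linear functionals. Among them choose a basis $(\ell_i)$ of their span with the largest Gram determinant, and put
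$${\rm Cell}(S,{\bf c}_0)=\{{\bf c}:|\ell_i({\bf c}-{\bf c}_0)|\le\eta/6\text{ for all }i\}.$$
By Cramer's rule, every row is a combination of at most three $\ell_i$ with coefficients in $[-1,1]$. Since $\|\cdot\|_\infty\le\|\cdot\|\le\sqrt3\|\cdot\|_\infty$, it follows that
$$
{\bf c}\text{ is }\tfrac{\eta}{12}\text{-close to }{\bf c}_0\text{ on }S
\ \Longrightarrow\ {\bf c}\in{\rm Cell}(S,{\bf c}_0)
\ \Longrightarrow\ {\bf c}\text{ is }\eta\text{-close to }{\bf c}_0\text{ on }S.\tag{4}
$$
A cell *resolves* landmark $k$ if all its points are $\eta$-close to ${\bf c}_0$ on $\{k\}$. In particular, ${\rm Cell}(S,{\bf c}_0)$ resolves every landmark of $S$.

Fix a branching parameter $r\ge2$. The procedure ${\rm Search}(J,\mathcal C,G)$ below starts with $J$ equal to all landmarks, $\mathcal C=[-2^L,2^L]^3$, and $G=0$. Write $J_0$ for the set of unoriented lines in $J$.

1. If $J$ is empty, consider the poses with $\|{\bf R}-{\bf R}_0\|_{\rm F}\le\eta$ and ${\bf c}\in\mathcal C$. If there are any, use bisection and Fact 1 to find such a pose $\theta$ and a number $z$ with $G(\theta)\le z\le\min G+2^{-L-1}$. Record $(\theta,z)$ and return.

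2. Form $S$ from $CLr$ independent uniform draws from $J$. If $|J_0|\le r$, add all of $J_0$. Otherwise add $CLr$ draws from $J_0$.

3. Use Fact 1 to look for a pose that is admissible for $S$, has $\|{\bf R}-{\bf R}_0\|_{\rm F}\le\eta$, and has its center outside all cells created so far in this step. If there is one, round its center to ${\bf c}_0\in(\eta2^{-L}/100)\mathbb Z^3$, create ${\rm Cell}(S,{\bf c}_0)$, and repeat.

4. If some cell leaves more than $|J|/r$ landmarks of $J$, or more than $|J_0|/r$ of $J_0$, unresolved, discard the cells and go back to step 2.

5. For each cell, let $J'\subset J$ be the unresolved landmarks. If $(k,{\bf c}_0)$ passes for every $k\in J\setminus J'$, call
$${\rm Search}\Big(J',\ \mathcal C\cap{\rm Cell}(S,{\bf c}_0),\ G+\sum_{k\in J\setminus J'}g_{k,{\bf c}_0}\Big).$$

The solver outputs the recorded pose with the smallest $z$, over all ${\bf R}_0$. Its entries are real algebraic numbers.

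**Theorem 2.** For every fixed $\delta>0$ and a suitable $r$, the solver has expected running time
$$N^{1+\delta}(m_0+1)(BL)^{O_\delta(1)}.$$
If a $(B,L)$-admissible pose exists, the output $\hat\theta$ always satisfies the cone conditions with parameter $3B$, and
$$F(\hat\theta)\le F(\theta)+2^{-L}\qquad\text{for every }(B,L)\text{-admissible }\theta.$$

The proof is given in Appendix D. The theorem makes no assumption on how the data were generated. In particular, whenever an unconstrained ML estimate is admissible, the solver attains the global minimum of $F$ to within $2^{-L}$.

## VI. Estimation on every configuration

The true pose is admissible with high probability if the oriented segments are physical and not too short.

**Assumption 2.** For every oriented line, ${\bf p}_k^o$ and ${\bf q}_k^o$ are images of points of that line with positive depth, and $\|{\bf p}_k^o-{\bf q}_k^o\|\ge\lambda$. Here
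$$4A\sigma\sqrt{\log(2N/\alpha)}\le\lambda\le1.$$
If no line is oriented, the assumption is void and we put $\lambda=1$.

The estimator need not know which points of the 3D line were imaged. Segments that violate the assumption can be left unoriented.

**Theorem 3.** Let Assumptions 1 and 2 hold. Suppose that the map coordinates have height at most $2^L$, that $\|{\bf c}^o\|_\infty\le2^L$ and $\rho_k({\bf c}^o)\ge2^{-L}$ for all $k$, and that $L\ge C\log(2AN/(\sigma\alpha))$.

For every fixed $\delta>0$ there is an estimator which, given $A,\lambda,L$ and the measurements rounded to multiples of $2^{-L}$, runs in expected time
$$N^{1+\delta}(m_0+1)(AL/\lambda)^{O_\delta(1)}$$
and satisfies $\Delta(\hat\theta)\le C\sigma^2\log(2N/\alpha)$ with probability at least $1-\alpha$.

The proof is given in Appendix E. The constant $C$ does not depend on the configuration. Minimal, coplanar and nearly degenerate maps are all covered, as are maps with widely different depths.

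## VII. A quadratic barrier without cheirality

Consider a camera with known rotation ${\bf R}^o={\bf I}_3$ whose center lies in the horizontal square
$$\mathcal Q=[-1,1]\times\{0\}\times[-1,1].$$
A *map* is a list of $m$ lines, with repetitions allowed, whose coordinates have height at most $m^2$ and whose distance from $\mathcal Q$ is at least $m^{-2}$.

A *scene* on the map consists of a center ${\bf c}^o\in\mathcal Q$ and two noise-free endpoints on each projected line. The endpoints must have norm at most $3$ and be at least $1$ apart.

Call a map *$\delta$-localizable* if, in every scene on it, every pose satisfies
$$\Delta(\theta)\le m^{\delta/50}\ \Longrightarrow\ \|{\bf c}-{\bf c}^o\|\le m^{-1+\delta}.\tag{5}$$
By Theorem 1, for large $m$ the likelihood then locates the camera to accuracy $m^{-1+\delta}$, wherever it is in $\mathcal Q$.

**Theorem 4.** Assume SETH and fix $\delta\in(0,1)$. Let $\sigma$ be a fixed rational in $(0,1]$, or let $\sigma=1/\lceil\log m\rceil$. Consider estimators that receive the map and the measurements rounded to polylogarithmically many bits. No such estimator runs in time $O(m^{2-\delta})$ and satisfies
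$$\mathbb P\big(\|\hat{\bf c}-{\bf c}^o\|\le1/2\big)\ge2/3$$
in every scene on every sufficiently large $\delta$-localizable map.

The construction places pairs of horizontal lines just above and below $\mathcal Q$. A pair projects almost onto the horizon unless the camera is very near it. We arrange the pairs so that every position is near pairs of two different directions, except in one small region that encodes the solution of a formula.

A camera near two such pairs is located by their tilted images. A camera at the solution sees all pairs almost on the horizon. That image also determines its position, but it can be simulated without knowing the solution. The full proof is given in Appendices F and G.

**Corollary 1.** Fix $\delta\in(0,1)$ and $\varepsilon>0$, let $\sigma=1/\lceil\log m\rceil$, and consider scenes on sufficiently large $\delta$-localizable maps.

(a) If all segments lie in front of the camera, accuracy $m^{-1+\delta}$ is attainable with probability $1-1/m$ in expected time $O(m^{1+\varepsilon})$.

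(b) Without that promise, it is attainable in expected time $O(m^{2+\varepsilon})$.

(c) Without that promise and under SETH, accuracy $1/2$ is not attainable with probability $2/3$ in time $O(m^{2-\delta})$.

Parts (a) and (b) follow from (5) and Theorem 3 with $A=4$, $\lambda=1$, $\alpha=1/m$ and $L=O(\log m)$. Part (c) is Theorem 4.

It also follows that, under SETH, the exponent in Theorem 2 cannot be lowered below $2$ when $m_0=N$. A faster solver, used in Appendix E and stopped at ten times its expected running time, would contradict (c).

**Remark 1.** Theorem 4 does not contradict [1], whose guarantees are not uniform over maps. It also concerns the incidence model only. The segments used in the reduction are not all in front of the camera. For $\sigma=1/\lceil\log m\rceil$, part (a) shows that this is unavoidable.

## VIII. Conclusion

Under the stated field-of-view, length and precision conditions, the finite-sample guarantee (2) of ML is attainable on every configuration of points and lines. Almost-linear time suffices when the estimator can rely on the segments being in front of the camera. In the incidence model the optimal exponent is $2$ under SETH.

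The solver uses general real-algebraic subroutines with large constants, and we have not implemented it. It remains open whether almost-linear time is possible for physical segments whose length is as small as the noise level.

## Appendix A: Proof of Theorem 1

Write the stacked noise as $\sigma\boldsymbol\xi$. It has at most $4N$ coordinates. Fix a pose of finite cost.

For a line, let $\boldsymbol\nu_k$ be a unit normal of its projection, and let $\varphi_k=\angle(\boldsymbol\nu_k,\boldsymbol\nu_k^o)$. Define a vector ${\bf w}(\theta)$ with one block per measurement:

- for a point, ${\bf x}_k^o$ minus its projection under $\theta$;
- for an endpoint, the signed distance of the noise-free endpoint from the projected line, times $\boldsymbol\nu_k$.

Let ${\bf M}(\theta)$ be block diagonal, with block $0$ for a point and $\boldsymbol\nu_k\boldsymbol\nu_k^\top-\boldsymbol\nu_k^o\boldsymbol\nu_k^{o\top}$ for an endpoint. Then $\|{\bf w}\|^2=\Delta$, ${\rm tr}\,{\bf M}=0$, $\|{\bf M}\|\le1$, and
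$$F(\theta)-F(\theta^o)=\Delta+2\sigma\langle{\bf w},\boldsymbol\xi\rangle+\sigma^2\boldsymbol\xi^\top{\bf M}\boldsymbol\xi.\tag{6}$$

The two signed distances of line $k$ differ by $\|{\bf p}_k^o-{\bf q}_k^o\|\sin\varphi_k\ge\sigma\sin\varphi_k$. That line therefore contributes at least $\sigma^2\sin^2\varphi_k/2$ to $\Delta$, and
$$\|{\bf M}\|_{\rm F}^2=4\sum_k\sin^2\varphi_k\le8\Delta/\sigma^2.\tag{7}$$

*A finite net.* It suffices to treat poses with $\Delta>0$. The entries of ${\bf w}/\|{\bf w}\|$ and of the blocks of ${\bf M}$ lie in $[-1,1]$. Compare each of them with every multiple of $N^{-2}$ in $[-1,1]$.

Treat $\|{\bf w}\|$ as a thirteenth free variable alongside $({\bf R},{\bf c})$. After clearing the positive denominator from (1), each comparison is the sign of a polynomial of degree at most $5$. There are $O(N^3)$ comparisons, so Fact 1 allows at most $(2N)^C$ sign patterns. Choose a representative pose for each pattern that occurs. This choice does not depend on the noise. Every pose agrees with its representative to within $N^{-2}$ in all these entries.

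*Concentration.* Let $u=C\log(2N/\alpha)\ge1$. By Fact 2, Gaussian tails and a union bound, the following event has probability at least $1-\alpha$: we have $\|\boldsymbol\xi\|_\infty^2\le2u$, and every representative satisfies
$$|\langle{\bf w},\boldsymbol\xi\rangle|\le\sqrt{2u}\,\|{\bf w}\|,\qquad|\boldsymbol\xi^\top{\bf M}\boldsymbol\xi|\le2\|{\bf M}\|_{\rm F}\sqrt u+2u.$$

Passing from a pose to its representative changes $\langle{\bf w},\boldsymbol\xi\rangle/\|{\bf w}\|$ by at most $4\sqrt{2u}$. It changes $\boldsymbol\xi^\top{\bf M}\boldsymbol\xi$ by at most $16u$ and $\|{\bf M}\|_{\rm F}$ by at most $3$. Hence (6) and (7) give, for all poses,
$$F(\theta)-F(\theta^o)\ge\Delta-C\sigma\sqrt{\Delta u}-C\sigma^2u.$$

On the same event, $F(\theta^o)\le8N\sigma^2u$. The hypothesis of (a) thus bounds the left side by $C\sigma^2u$. Solving for $\Delta$ proves (a).

For (b), use the point projections under $\theta$, and project the true noise-free endpoints orthogonally onto the image lines of $\theta$. The two mean vectors are at distance $\sqrt{\Delta(\theta)}$. Pinsker's inequality gives the claim. ∎

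## Appendix B: Proof of Lemma 1

Put $\zeta=\eta/20$ and $\mu=\zeta/(9B)$. Let $S_0$ be the set of unoriented lines of $S$, and let $S_1=S\setminus S_0$. Below, "center" means a center of the kind in the lemma, and we may assume that one exists. Every center satisfies $2^{-L}\le\rho_k\le2^{L+2}$ for $k\in S$.

*Step 1: the centers split into $|S|(BL)^{O(1)}$ classes that are mutually $\zeta$-close on $S_1$.*

For $k\in S_1$, let ${\bf g}_k={\bf R}_0^\top{\bf e}_3$ for a point and ${\bf g}_k={\bf R}_0^\top{\bf r}_k$ for a line. By (3), every center satisfies
$$\langle{\bf g}_k,{\bf b}_k\rangle\ge(1/B-\eta)\rho_k\ge\rho_k/(2B).$$
Consider the six affine functions
$$h_{k,i}^\pm({\bf c})=\langle4B{\bf g}_k\pm{\bf e}_i,\ {\bf b}_k({\bf c})\rangle,\qquad i=1,2,3.$$
They are at most $5B\rho_k$ everywhere, and at least $\rho_k$ at every center.

All centers therefore lie in the interior of the polytope defined by $\|{\bf c}\|_\infty\le2^{L+1}$ and $h_{k,i}^\pm\ge0$ for all $k\in S_1$ and all $i$. This polytope is three-dimensional and has $O(|S|)$ facets. By Euler's formula, it can be triangulated into $O(|S|)$ tetrahedra. At their vertices, each function $h=h_{k,i}^\pm$ takes values in $[0,40B2^L]$.

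Let $t_0=\mu2^{-2L}/(320B)$. Divide $[0,1]$ into $[0,t_0)$ and consecutive intervals whose endpoints have ratio at most $1+\mu/2$. Classify each center by a tetrahedron containing it and by the intervals containing its four barycentric coordinates. This gives $|S|(BL)^{O(1)}$ classes.

For ${\bf c},{\bf c}'$ in one class, nonnegativity of $h$ at the vertices yields
$$|h({\bf c}')-h({\bf c})|\le\tfrac\mu2h({\bf c})+160B2^Lt_0\le\mu h({\bf c}),$$
where we used $h({\bf c})\ge2^{-L}$. Since $[{\bf b}_k]_i=(h_{k,i}^+-h_{k,i}^-)/2$, we obtain
$$\|{\bf b}_k({\bf c}')-{\bf b}_k({\bf c})\|\le5\sqrt3B\mu\,\rho_k({\bf c})\le\zeta\rho_k({\bf c}).$$

*Step 2: for $j\in S$ and $S'\subset S$, the centers with $\rho_j\le2\rho_k$ for all $k\in S'$ split into $(|S'|+1)(BL)^{O(1)}$ classes that are mutually $\zeta$-close on $S'$.*

Divide the values of ${\bf b}_j$ into dyadic shells, and each shell into small cubes. This gives $O(L\mu^{-3})$ groups, each with a vector ${\bf b}^*$ such that $\|{\bf b}_j({\bf c})-{\bf b}^*\|\le\mu\rho_j({\bf c})$ throughout the group.

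Within a group, the point $\tilde{\bf c}={\bf c}+{\bf b}_j({\bf c})-{\bf b}^*$ lies on a fixed translate of landmark $j$, hence on a fixed line. Also $\|\tilde{\bf c}-{\bf c}\|\le2\mu\rho_k({\bf c})$ for $k\in S'$. Parametrize the fixed line by arc length $x$. The relevant values of $x$ lie in an interval of length $2^{L+3}$.

For each $k\in S'$ there are a number $x_k$ and orthogonal vectors ${\bf v}_k,{\bf v}'_k$ with $\|{\bf v}'_k\|\le1$ such that
$${\bf b}_k(\tilde{\bf c})={\bf v}_k+(x-x_k){\bf v}'_k.$$
Cut the line at $x_k\pm\mu2^{-L}(1+\mu)^i$ for $i\ge0$. For each $k$, only $(BL)^{O(1)}$ cuts fall in the relevant interval. Classify the centers by their group and by the piece containing $\tilde{\bf c}$.

In one piece, $|x-x'|\le\max(2\mu2^{-L},\mu|x-x_k|)$. Hence
$$\|{\bf b}_k(\tilde{\bf c}')-{\bf b}_k(\tilde{\bf c})\|\le\max\big(2\mu2^{-L},\,\mu\rho_k(\tilde{\bf c})\big)\le2\mu\rho_k({\bf c}).$$
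For $D=\|{\bf b}_k({\bf c}')-{\bf b}_k({\bf c})\|$, the triangle inequality now gives
$$D\le4\mu\rho_k({\bf c})+2\mu\rho_k({\bf c}')\le6\mu\rho_k({\bf c})+2\mu D.$$
Thus $D\le9\mu\rho_k({\bf c})\le\zeta\rho_k({\bf c})$.

*Step 3: combining the partitions.*

For centers whose nearest landmark in $S$ is some $j\in S_0$, apply Step 2 with $S'=S$. This uses $s_0|S|(BL)^{O(1)}$ classes.

Partition the other centers by Step 1. In each nonempty class choose a center ${\bf c}^*$, with nearest landmark $j\in S_1$. If ${\bf c}$ is in the same class and has nearest landmark $i\in S_1$, then
$$\rho_j({\bf c})\le(1+\zeta)\rho_j({\bf c}^*)\le(1+\zeta)\rho_i({\bf c}^*)\le(1+\zeta)^2\rho_i({\bf c})\le2\rho_k({\bf c})$$
for all $k\in S_0$. Step 2 with $S'=S_0$ splits this class into $(s_0+1)(BL)^{O(1)}$ parts that are mutually $\zeta$-close on all of $S$. ∎

## Appendix C: Proof of Lemma 2

Each cone condition has the form $\|{\bf y}\|\le B\phi({\bf y})$, where ${\bf y}$ is ${\bf R}{\bf a}_k$ or ${\bf R}{\bf b}_k$ and $\phi$ is $1$-Lipschitz. Let ${\bf y}_0$ be the value at $({\bf R}_0,{\bf c}_0)$. The cross product with ${\bf d}_k$ is a similarity on ${\bf d}_k^\perp$, so in both cases
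$$\|{\bf y}-{\bf y}_0\|\le2\eta\|{\bf y}_0\|\quad\text{on }\mathcal V.$$

Under the hypothesis of (a),
$$\phi({\bf y}_0)\ge\Big(\frac{1-2\eta}{B}-2\eta\Big)\|{\bf y}_0\|\ge\frac{\|{\bf y}_0\|}{2B},$$
so the pair passes.

If the pair passes, then $|\phi({\bf y})-\phi({\bf y}_0)|\le4\eta B\,\phi({\bf y}_0)=\phi({\bf y}_0)/5$ on $\mathcal V$. Consequently
$$\|{\bf y}\|\le\tfrac{11}{10}\cdot2B\cdot\tfrac54\,\phi({\bf y})\le3B\phi({\bf y}).$$
In particular, $f_k\le2^{O(L)}$ on $\mathcal V$.

Write $f_k=E/D$ as in (1), where $E$ and $D$ are polynomials of degree at most $4$ in $({\bf R},{\bf c})$. Let $D_0=D({\bf R}_0,{\bf c}_0)$ and $e=1-D/D_0$. The estimate for $\phi$ gives $|e|\le11/25<1/2$. Thus
$$\frac E{D_0}\sum_{i<d}e^i=f_k\,(1-e^d)$$
is a polynomial within $2^{-L}/(8N)$ of $f_k$, for some $d=O(L)$.

This polynomial has $(2L)^{O(1)}$ monomials, each of magnitude $2^{O(L^2)}$ on $\mathcal V$. Rounding its coefficients to $2^{-CL^2}\mathbb Z$ adds at most another $2^{-L}/(8N)$. All numbers involved have $(2L)^{O(1)}$ bits. ∎

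## Appendix D: Proof of Theorem 2

*Number of cells.* Let ${\bf c}$ be a center found in step 3, and let ${\bf c}_0$ be its rounding. Then $\|{\bf c}-{\bf c}_0\|\le\eta\rho_k({\bf c})/100$ for $k\in S$. Any point that is $(\eta/20)$-close to ${\bf c}$ on $S$ is therefore $(\eta/12)$-close to ${\bf c}_0$. By (4), it lies in the new cell.

Step 3 thus finds at most one center in each class of Lemma 1. It stops after creating at most $|S|(s_0+1)(BL)^{O(1)}$ cells.

*Resampling.* A cell is specified by ${\bf c}_0$ and at most three of the $3N$ rows. Only $2^{O(L)}$ cells can therefore occur, whatever the sample.

Fix one of them that leaves more than a fraction $1/r$ of $J$, or of $J_0$, unresolved. It resolves all of $S$ with probability at most $e^{-CL}$. Every created cell resolves $S$. For large $C$, a union bound shows that step 4 accepts with probability at least $1/2$.

*Running time.* Give a call the weight $|J|(|J_0|+1)$.

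- If $|J_0|\le r$, it has at most $r(|J_0|+1)(BL)^{O(1)}$ children. None retains an unoriented line, so each has weight at most $|J|/r$.
- If $|J_0|>r$, it has at most $r^2(BL)^{O(1)}$ children, each of weight at most $2|J||J_0|/r^2$.

In both cases the total weight grows by at most $(BL)^{O(1)}$ per level. Take $r=1+\lceil N^\gamma\rceil$ with $0<\gamma<1$. The depth is at most $1/\gamma+1$, so all calls together have weight at most $N(m_0+1)(BL)^{O(1/\gamma)}$.

Every test in the procedure involves a fixed number of variables, and Fact 1 applies. The polynomials $g_{k,{\bf c}_0}$ share a denominator, so their sums have coefficients with $(2L)^{O(1)}$ bits. At a leaf, $|G|\le2^{O(L)}$ on the region considered, so bisection takes $O(L)$ steps.

A call with $J\ne\emptyset$, together with its children that are leaves, therefore costs $O_\gamma(|J|(rBL)^{C})$ in expectation. Choosing $\gamma\le\delta/C$ gives the stated time.

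*Correctness.* On the region of any leaf, Lemma 2(b) gives $|F-G|\le2^{-L}/4$ and the cone conditions with parameter $3B$.

Let $\theta$ be admissible, and take ${\bf R}_0$ within $\eta$ of its rotation. In each call, $\theta$ is admissible for $S$, so its center lies in some cell. By Lemma 2(a), all landmarks resolved by that cell pass. Hence $\theta$ belongs to the region of some leaf.

For the number $z$ recorded at that leaf,
$$F(\hat\theta)\le z+\tfrac14\,2^{-L}\le G(\theta)+\tfrac34\,2^{-L}\le F(\theta)+2^{-L}.\qquad∎$$

## Appendix E: Proof of Theorem 3

Run the solver on the rounded data, with $B=\lceil16A^2/\lambda\rceil$ and with $2L$ in place of $L$. If some measured coordinate exceeds $2^L$ in absolute value, return an arbitrary pose instead. This has probability at most $\alpha/4$.

*The true pose is admissible.* Assumption 1 gives the first two cone conditions with parameter $A$. For a line, this follows from $[{\bf y}_k]_3=-\langle[{\bf y}_k]_{1:2},{\bf p}_k^o\rangle$.

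Now take an oriented line. Let $\hat{\bf b}$ and $\hat{\bf d}$ be the unit vectors along ${\bf R}^o{\bf b}_k({\bf c}^o)$ and ${\bf R}^o{\bf d}_k$. Positive depth gives
$$({\bf p}_k^o)^h=s_1\hat{\bf b}+t_1\hat{\bf d},\qquad({\bf q}_k^o)^h=s_2\hat{\bf b}+t_2\hat{\bf d},$$
with $s_1,s_2>0$ and $|t_1|,|t_2|\le A$. Therefore
$$\lambda\le\|({\bf p}_k^o)^h\times({\bf q}_k^o)^h\|=|s_1t_2-s_2t_1|\le A(s_1+s_2).$$
The homogeneous noise-free midpoint thus has inner product at least $\lambda/(2A)$ with $\hat{\bf b}$.

The noise moves a midpoint by more than $\lambda/(4A)$ with probability
$$\exp\big(-\lambda^2/(16A^2\sigma^2)\big)\le\alpha/(2N).$$
Rounding moves it by at most $2^{-L}\le\lambda/(8A)$. So, with probability at least $1-\alpha/2$, every oriented line has a rounded homogeneous midpoint of norm at most $2A$ whose inner product with $\hat{\bf b}$ is at least $\lambda/(8A)$. This gives the third cone condition.

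*Accuracy.* For a fixed pose, $\sqrt F$ is the distance from the data vector to an affine subspace. Rounding therefore changes it by at most $2^{-L}\sqrt N$. By Theorem 2,
$$\sqrt{F(\hat\theta)}\le\sqrt{F(\theta^o)}+2^{-L}(2\sqrt N+1)\le\sqrt{F(\theta^o)}+\sigma/N.$$
Theorem 1(a), with $\alpha/4$ in place of $\alpha$, completes the proof. ∎

## Appendix F: A planar encoding of satisfiability

For vectors $\vec a,\vec b$ of length $t$, write $a(z)=\sum_{i<t}a_iz^i$ and $b(z)=\sum_{i<t}b_iz^i$. Let $\vec w_s$ be the coefficient vector of $a(z)+z^sb(z)$.

**Lemma 3.** Fix integers $D\ge1$ and $j\ge0$. Every polynomial $P(\vec a,\vec b)$ of degree at most $D$ over a prime field $\mathbb F_p$ can be written as
$$P(\vec a,\vec b)=\sum_{s=j}^{j+2^D-1}P_s(\vec w_s),$$
where the $P_s$ have degree at most $D$ and are computable in time polynomial in $t$ and $\log p$.

*Proof.* It suffices to treat a monomial of degree $d$ with $1\le d\le D$. For $I\subset\{1,\dots,d\}$, put
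$$z_I=\prod_{l\in I}z_l,\qquad T_I=\prod_{l\notin I}a(z_l)\prod_{l\in I}b(z_l).$$
Then
$$\prod_{l=1}^d\big(a(z_l)+z_l^sb(z_l)\big)=\sum_Iz_I^s\,T_I.\tag{8}$$

The $z_I$ are distinct nonzero elements of the field $\mathbb F_p(z_1,\dots,z_d)$. By the Vandermonde determinant, the matrix $(z_I^s)$ with $j\le s<j+2^d$ is invertible over that field.

Hence the $\mathbb F_p$-linear map $(T_I)_I\mapsto(\sum_Iz_I^sT_I)_s$ is injective on tuples of arbitrary polynomials with individual degrees below $t$. Gaussian elimination finds a left inverse in polynomial time.

Our monomial is a coefficient of some $T_I$. It is therefore a fixed linear combination of the coefficients of the left sides of (8). Each such coefficient is a product of $d$ entries of a single $\vec w_s$. ∎

Fix integers $\kappa\ge2$ and $g\ge1$. An *instance* consists of a $\kappa$-CNF formula on $v=2gt$ variables, variable weights in $\{1,\dots,2v\}$, and a target in $\{0,\dots,2v^2\}$. A *solution* is a satisfying assignment whose weight equals the target.

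Put $q=2^g$, $M=4q$ and $U=M^t$. Split an assignment into $2t$ blocks of $g$ bits, and read them as digits $a_i,b_i\in\{0,\dots,q-1\}$. Encode it by the integers $a=\sum a_iM^i$ and $b=\sum b_iM^i$. Its *point* is
$$(c_1,c_3)=\Big(\frac{a+b}2,\frac{a-b}2\Big)\in[-U,U]^2.$$

**Lemma 4.** There are finitely many distinct rationals $\beta_s\in[-1,1]$ and a constant $\tau\in(0,1)$, depending only on $\kappa$ and $g$, with the following property. Put $u_s=c_1+\beta_sc_3$. From an instance one can compute, in time $Uv^{O(1)}$, a list of $v^{O(1)}$ families $(S_s)_s$ of finite subsets of $[0,U)$ such that:

(a) For every solution there is a family in which its point satisfies $u_s\in S_s$ for all $s$.

(b) In every family, any point with ${\rm dist}(u_s,S_s)\le2\tau$ for all but at most one $s$ is within distance $1$ of the point of a solution.

(c) For every $s$, every closed interval of length $1$ contains a number at distance more than $2\tau$ from $S_s$.

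*Proof.* Allow digits in $\mathcal E=\{-q,\dots,2q\}$, and read bits from a digit modulo $q$. Let $\Phi(\vec a,\vec b)$ be the sum of three terms:

- the number of digits outside $\{0,\dots,q-1\}$;
- the number of violated clauses;
- the squared difference between the weight and the target.

Then $0\le\Phi\le v^{O(1)}$, and $\Phi=0$ exactly at solutions.

Choose a prime $p=v^{O(1)}$ larger than this bound on $\Phi$ and larger than $3q$. The function $\Phi$ is a sum of functions of at most $\kappa$ digits each. Interpolation on $\mathcal E$ represents it modulo $p$ by a polynomial $P$ of degree at most $D=3q\kappa$.

Let $K=2^D$. Two applications of Lemma 3 give
$$P=\sum_{s=0}^{K-1}P_s(\vec w_s)=\sum_{s=K}^{2K-1}P_s(\vec w_s).\tag{9}$$

We create one family for each $(\gamma_s)\in\mathbb F_p^{2K}$ whose two halves each sum to zero. It consists of the following conditions on integers $a,b$.

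- One condition for each of $a$ and $b$: it has a base-$M$ expansion with $t$ digits, all in $[0,q)$.
- One condition for each $0\le s<2K$: the number $a+M^sb$ has an expansion with $t+s$ digits, all in $[0,2q)$, and $P_s$ takes the value $\gamma_s$ on those digits.

The allowed values can be listed in time $Uv^{O(1)}$. For a solution no carries occur, so all conditions hold with $\gamma_s=P_s(\vec w_s)$.

Conversely, suppose that integers $a,b$ violate at most one condition. Then two of the three conditions on $a$, $b$ and $a+b$ hold. By digitwise subtraction, $a$ and $b$ have $t$-digit expansions, one with digits in $[0,q)$ and the other with digits in $(-q,2q)$.

The corresponding $\vec w_s$ represents $a+M^sb$ and has entries in $(-q,3q)$. If condition $s$ holds, $\vec w_s$ differs from the ordinary digit vector by less than $M$ in each entry. The two vectors are then equal, since the lowest nonzero difference would be divisible by $M$.

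In one of the two sums in (9), all conditions hold. Hence $P=0$, so $\Phi=0$, and $(a,b)$ encodes a solution.

It remains to pass to real coordinates. Substitute $a=c_1+c_3$ and $b=c_1-c_3$, and let $s$ now index all $2K+2$ linear forms. Each form becomes $\omega_su_s$. Here $\omega_s$ is the sum of its two coefficients, so $1\le\omega_s\le\Omega:=M^{2K}$. The resulting $\beta_s$ are distinct and lie in $[-1,1]$.

Let $S_s$ be the set of allowed values divided by $\omega_s$, and put $\tau=1/(8\Omega^2)$. Then (a) holds. Statement (c) holds because $S_s\subset\omega_s^{-1}\mathbb Z$.

Under the hypothesis of (b), two of $a$, $b$, $a+b$ are within $2\tau\Omega$ of integers. So $a,b$ are within $4\tau\Omega$ of integers $a',b'$. All but at most one of the forms, evaluated at $(a',b')$, are then within $6\tau\Omega^2<1$ of an allowed integer, and hence equal to it. Thus $(a',b')$ encodes a solution, which proves (b). ∎

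## Appendix G: Proof of Theorem 4

Suppose that such an estimator exists. Put $g=\lceil16/\delta\rceil$ and fix any $\kappa\ge2$. Asymptotic notation refers to $v\to\infty$, and its constants may depend on $\delta$ and $\kappa$.

*Step 1: the map.* Take one family from Lemma 4, and put
$$T=\lceil U^{\delta/20}\rceil,\qquad h=T^{-2},\qquad Z=UT^2.$$

For each $s$ and each $w\in h\mathbb Z\cap[-Z,Z]$ with ${\rm dist}(w,S_s)\ge\tau$, include two *rails*:
$${\bf P}=(w,\pm h,0),\qquad{\bf d}=(-\beta_s,0,1).$$
For these lines,
$${\bf a}({\bf c})=(\pm h-c_2)\,(1,0,\beta_s)+(u_s({\bf c})-w)\,{\bf e}_2.\tag{10}$$

Include also six *anchors*, with direction ${\bf d}$ and base point ${\bf P}=Z\,{\bf d}\times{\bf n}$:

| ${\bf d}$ | the two choices of ${\bf n}$ |
|---|---|
| $(0,0,1)$ | $(1,0,0)$, $(0,1,0)$ |
| $(1,0,1)$ | $(1,0,-1)$, $(0,1,0)$ |
| $(0,1,1)$ | $(1,0,0)$, $(0,1,-1)$ |

For an anchor,
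$${\bf a}({\bf c})=Z\|{\bf d}\|^2{\bf n}-{\bf c}\times{\bf d}.\tag{11}$$

List every line $T$ times. All grid values $w\le-1$ are present, so $UT^5\le m=O(UT^5)$. Thus $m=\Theta(U^{1+\delta/4})$.

*Step 2: every camera position is localizable.* Assume that the instance has at most one solution. Let ${\bf R}^o={\bf I}_3$ and ${\bf c}^o=(c_1^o,0,c_3^o)$ with $|c_1^o|,|c_3^o|\le2U$. Take any noise-free endpoints of norm at most $3$ that are at least $1$ apart on each line. We claim that, for large $v$,
$$\Delta({\bf R},{\bf c})\le m^{\delta/50}\ \Longrightarrow\ \|{\bf c}-{\bf c}^o\|\le3.\tag{12}$$

Since $m^{\delta/50}=o(T)$, each distinct line has a copy that contributes $o(1)$ to $\Delta$. The homogeneous endpoints of that copy span ${\bf a}({\bf c}^o)^\perp$. Their norms are at most $\sqrt{10}$, and their cross product has norm at least $1$. Both have inner product $o(1)$ with the unit vector along ${\bf R}{\bf a}({\bf c})$. Hence, uniformly over the lines,
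$$\angle\big({\bf R}{\bf a}({\bf c}),{\bf a}({\bf c}^o)\big)=o(1).\tag{13}$$

For an anchor, (11) and (13) give $\angle({\bf R}{\bf a}({\bf c}),{\bf n})=o(1)$. Since ${\bf R}{\bf d}\perp{\bf R}{\bf a}({\bf c})$, the two anchors of direction ${\bf d}$ force ${\bf R}{\bf d}=\pm{\bf d}+o(1)$.

The three anchor directions have positive inner products with one another, so the three signs agree. The directions are independent and $\det{\bf R}=1$, so ${\bf R}={\bf I}_3+o(1)$. Therefore (13) also holds with ${\bf R}$ removed.

For an anchor we have ${\bf a}({\bf c})\perp{\bf P}-{\bf c}$ and ${\bf n}\perp{\bf P}$. Thus $|\langle{\bf n},{\bf c}\rangle|=o(Z+\|{\bf c}\|)$. The vectors ${\bf n}$ span $\mathbb R^3$, so $\|{\bf c}\|=o(Z)$. All values of $w$ chosen below consequently lie in $[-Z,Z]$.

By (10), the plane through ${\bf c}$ and a rail has inclination $\psi^\pm({\bf c})$, taken modulo $\pi$, where
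$$\tan\psi^\pm({\bf c})=\sqrt{1+\beta_s^2}\ \frac{\pm h-c_2}{u_s({\bf c})-w}.$$
We have shown that $\psi^\pm({\bf c})=\psi^\pm({\bf c}^o)+o(1)$.

Call direction $s$ *blocked* at a center if ${\rm dist}(u_s,S_s)>2\tau$ there. In that case, all rails of direction $s$ with $|w-u_s|\le2h$ are present.

- Suppose that $s$ is blocked at ${\bf c}^o$. Choose $w$ with $h\le u_s({\bf c}^o)-w\le2h$. The two tangents at ${\bf c}^o$ are bounded and differ by at least $1$. At ${\bf c}$ they therefore differ by at least $1-o(1)$. That difference equals $2h\sqrt{1+\beta_s^2}/(u_s({\bf c})-w)$, so $|u_s({\bf c})-w|\le3h$.

- Suppose that $s$ is blocked at ${\bf c}$. Choose $w$ with $|u_s({\bf c})-w|\le h$. For one sign, $|\pm h-c_2|\ge h$, so that plane makes an angle of at least $\pi/4$ with the horizontal. At ${\bf c}^o$ the angle is at least $\pi/4-o(1)$, so $|u_s({\bf c}^o)-w|\le2h$.

In both cases $|u_s({\bf c})-u_s({\bf c}^o)|\le5h$.

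If two different directions are each blocked at one of the two centers, the horizontal distance between the centers is $O(h)$. Otherwise Lemma 4(b) applies to both centers. Both are then horizontally within $1$ of the point of the unique solution. In either case, their horizontal distance is at most $2$.

Finally, Lemma 4(c) provides a rail with $1\le u_s({\bf c}^o)-w\le4$. Its inclination is $o(1)$ at ${\bf c}^o$, hence also at ${\bf c}$. Since $|u_s({\bf c})-w|=O(1)$, we get $c_2=o(1)$. This proves (12).

*Step 3: simulating the image.* Suppose that the instance has exactly one solution and that the family satisfies Lemma 4(a) for it. Let ${\bf c}^*$ be its point, at height $0$.

Assign the nominal endpoints $(\pm1,0)$ to every rail. To an anchor, assign two integer points on the image line ${\bf n}$ that are at distance $2$ and have norm at most $\sqrt2$. These choices do not depend on the solution.

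Define a scene at ${\bf c}^*$ by projecting the nominal endpoints orthogonally onto the true image lines. By (10), an endpoint of a rail moves by at most $2h/|u_s({\bf c}^*)-w|$. Here $|u_s({\bf c}^*)-w|\ge\tau$, because $u_s({\bf c}^*)\in S_s$. By (11), an endpoint of an anchor moves by $O(U/Z)$.

Summing over $w\in h\mathbb Z$ and over all copies, the total squared displacement is
$$O(T\cdot h^2\cdot h^{-1})+O(T\cdot T^{-4})=O(1/T).$$
The projected endpoints therefore have norm at most $3$ and are at least $1$ apart on each line.

Adding Gaussian noise to the *nominal* endpoints produces data within total variation distance $O(1/(\sigma\sqrt T))=o(1)$ of the data of this scene. Their rounded values can be sampled, up to a further $o(1)$ in total variation, in time $m(\log m)^{O(1)}$.

*Step 4: recovering the solution.* Maintain a horizontal square that contains ${\bf c}^*$, with an integer center in $[-U,U]^2$ and an integer half-side $V\le U$. Start with $[-U,U]^2$.

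While $V\ge3m^{1-\delta}$, translate and scale the map so that this square becomes $\mathcal Q$. The images do not change. The new coordinates have height $O(UT^4)\le m^2$, and the lines are at distance at least $h/U\ge m^{-2}$ from $\mathcal Q$. By (12), the new map is $\delta$-localizable.

Run the estimator on $O(\log v)$ independent simulated data sets. Each run has error at most $1/2$ with probability at least $2/3-o(1)$. In the original units, the coordinatewise median is then within $V/2$ of ${\bf c}^*$ in each coordinate, with probability at least $1-v^{-2}$.

Clip the horizontal coordinates of the median to $[-U,U]$ and round them to integers. Use the result as the new center, and replace $V$ by $\lceil3V/4\rceil$.

After $O(v)$ rounds, $V<3m^{1-\delta}$. Enumerate the $O(m^{2-2\delta})$ half-integer points of the last square, and test whether each encodes a solution. This finds the solution with probability $1-o(1)$, in time $v^{O(1)}m^{2-\delta}$.

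*Step 5: contradiction with SETH.* Given a $\kappa$-CNF formula, add fewer than $2g$ dummy variables so that $2g$ divides $v$. Choose weights as in Fact 3.

Run Step 4 for every target and every family. Stop the estimator whenever it exceeds its time bound, and accept only if a satisfying assignment is found.

If the formula is satisfiable, then with probability at least $1/2$ some target has exactly one solution. One of its families satisfies Lemma 4(a), so that solution is found with probability $1-o(1)$. A constant number of repetitions gives bounded error.

Since $U^2=2^{(1+2/g)v}$ and $g\ge16/\delta$, the total time is
$$v^{O(1)}\,U^{(1+\delta/4)(2-\delta)}\le v^{O(1)}\,2^{(1+2/g)(1-\delta/4)v}\le v^{O(1)}\,2^{(1-\delta/8)v}.$$
The saving $\delta/8$ does not depend on $\kappa$. This contradicts SETH. ∎
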